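# THE COMPLEXITY OF MINIMIZING EXACT MISE OVER WINDOW WIDTH MATRICES FOR NORMAL MIXTURES

Claude

*Autonomous unpublished manuscript*

The mean integrated squared error of a normal kernel estimator of a $d$-variate normal mixture has a closed form, but it need not be convex in the window width matrix. We give a randomized algorithm that comes within any fixed factor $1+\varepsilon$ of the global minimum in time $2^{O(d)}$ times a polynomial in the input length. The exponent is linear in $d$, although a full matrix has $\frac12d(d+1)$ parameters. For small $\varepsilon$ the problem is NP-hard, and under the gap exponential time hypothesis it needs time $2^{\Omega(d)}$, even for diagonal matrices. For fixed $d$, accuracy $\varepsilon$ costs a factor $(1/\varepsilon)^{O(d)}$, and under the same hypothesis this exponent also has the right order for full matrices. As a consequence, smoothed cross-validation with normal kernels can be minimized to within any fixed factor in randomized polynomial time, of degree independent of the dimension.

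KEYWORDS: Density estimation, global optimization, mean integrated squared error, normal mixture, NP-hardness, smoothed cross-validation, window width matrix.

## 1. INTRODUCTION

A multivariate kernel estimator can smooth by different amounts in arbitrary directions if it is given a full window width matrix. The gain over a diagonal matrix can be large (Wand & Jones, 1993). It is realized, however, only after an error criterion has been minimized over $\frac12d(d+1)$ parameters rather than $d$, and it is natural to ask what this costs.

Wand (1992) wrote the mean integrated squared error (MISE) for normal mixture densities, and its asymptotic approximation, in matrix form. He proposed minimizing both by Newton's method. The asymptotic criterion is convex, so a local minimum is global. The exact criterion can have several local minima even in one dimension (Marron & Wand, 1992). The same difficulty affects smoothed cross-validation (Hall, Marron & Park, 1992; Duong & Hazelton, 2005), which is essentially the exact MISE of a normal mixture built from the data. Window width matrices are currently chosen by local optimizers (Chacón & Duong, 2018) or from a prescribed finite set (Varet, Lacour, Massart & Rivoirard, 2019). We know of no earlier complexity results for the global problem.

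The purpose of this article is to determine the complexity of that problem for the normal kernel. We show that any fixed relative accuracy can be reached in randomized time $2^{O(d)}$ times a polynomial in the input length, whatever the locations, scales and orientations of the components. Under a standard complexity hypothesis, time $2^{\Omega(d)}$ is necessary for a small enough fixed accuracy, already for diagonal matrices. In this sense the quadratically many parameters of a full matrix are no harder to optimize than the $d$ parameters of a diagonal one. We also find the order of the exponent of $1/\varepsilon$ at high accuracy, and obtain a factor $O(d/\log d)$ in polynomial time. Our constants are large, so these are results about complexity rather than a practical recipe.

The algorithm builds the inverse of the window width matrix from batches of $O(d)$ frequencies, drawn in proportion to their contribution to the current bias. Several of its ingredients come from other subjects. Sampling in proportion to the current error is used in subspace approximation (Deshpande & Varadarajan, 2007). Waiting for a sample free of outliers is used by Berman & Karpinski (2002) and Hardt & Moitra (2013), and our iteration resembles that of Tyler (1987). The proofs use a leave-one-out bound on leverages (Cohen *et al.*, 2015), the exchange argument for D-optimal designs (see Madan *et al.*, 2019) and sample compression (Littlestone & Warmuth, 1986).

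Section 2 sets up the criteria. Section 3 gives the algorithm and Section 4 the lower bounds. Section 5 treats smoothed cross-validation. Proofs are in the appendix.

## 2. EXACT ERROR CRITERIA

### 2.1. Normal Mixture Densities

Let $d\ge2$, let $\phi_\Sigma$ be the $N(0,\Sigma)$ density, and let $X_1,\dots,X_n$ be a sample from
$$f(x)=\sum_{l=1}^kw_l\phi_{\Sigma_l}(x-\mu_l).$$
The estimator $n^{-1}\sum_i\phi_H(x-X_i)$ has
$$\mathrm{MISE}(H)=V(H)+w^T\{(1-n^{-1})\Omega_2-2\Omega_1+\Omega_0\}w,\qquad V(H)=n^{-1}(4\pi)^{-d/2}|H|^{-1/2},\tag{2.1}$$
where $\Omega_a$ has entries $\phi_{aH+\Sigma_l+\Sigma_{l'}}(\mu_l-\mu_{l'})$ (Wand, 1992, Section 4). We write $\mathrm{MISE}_0$ for (2.1) with $1-n^{-1}$ replaced by 1.

Let $\mathcal F$ be the class of all symmetric positive definite matrices and $\mathcal D$ the class of diagonal ones. The symbol $\mathcal H$ stands for either class. Inequalities between matrices are in the positive semidefinite order. A *$g$-minimizer* of a criterion is a member of $\mathcal H$ at which the criterion is at most $g$ times its infimum over $\mathcal H$.

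The input consists of $n$ and the rational parameters $w_l,\mu_l,\Sigma_l$, written in binary with total length $L$. Time is counted in bit operations. The letters $C$ and $c$ denote positive absolute constants, and subscripts show any dependence.

### 2.2. A Frequency Representation

Let $\tilde f$ be the characteristic function of $f$. The measure $\Pi(dt)=(2\pi)^{-d}|\tilde f(t)|^2dt$ has total mass $R=\int f^2$. For $\theta\in\{0,1/n\}$ put
$$\rho(u)=(1-e^{-u/2})^2+\theta(1-e^{-u}),\qquad b(H)=\int\rho(t^THt)\,\Pi(dt),\qquad J(H)=V(H)+b(H).$$
By Parseval's identity, $J=\mathrm{MISE}_0$ if $\theta=0$, and $J=\mathrm{MISE}+R/n$ if $\theta=1/n$. The appendix shows that
$$J(H)\ge\mathrm{MISE}(H)\ge R/(5n).\tag{2.2}$$
Thus, for any $\varepsilon>0$, a $(1+\varepsilon)$-minimizer of $J$ is a $(1+6\varepsilon)$-minimizer of the corresponding criterion, and we may work with $J$.

We control the variance through the arithmetic–geometric mean inequality:
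$$\mathrm{tr}(H_*H^{-1})\le d\quad\text{implies}\quad V(H)\le V(H_*).\tag{2.3}$$
The condition on the left is linear in $H^{-1}$, so it can be followed as terms are added to $H^{-1}$.

## 3. GLOBAL MINIMIZATION OF MISE

THEOREM 1. Consider $\mathrm{MISE}$ or $\mathrm{MISE}_0$ for a normal mixture, over $\mathcal F$ or $\mathcal D$. Let $0<\varepsilon\le1$ and $g\ge2$. There are randomized algorithms that, with probability at least 0.99, find

(a) a $(1+\varepsilon)$-minimizer in time $(2/\varepsilon)^{Cd/\varepsilon}L^C$;

(b) a $(1+\varepsilon)$-minimizer in time $C_d\,\varepsilon^{-Cd}L^C$;

(c) a $g$-minimizer in time $e^{Cd/g}L^C$.

The proof is given in the appendix. Part (c) gives a factor $O(d/\log d)$ in polynomial time. Applying (a) or (b) to both classes approximates the finite sample ratio $\inf_{\mathcal F}\mathrm{MISE}/\inf_{\mathcal D}\mathrm{MISE}$.

Each algorithm repeats a random trial and keeps the matrix with the smallest criterion. A trial has two stages.

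### 3.1. The Coarse Stage

Let $X(t)=tt^T$ if $\mathcal H=\mathcal F$, and $X(t)=\mathrm{diag}(t_1^2,\dots,t_d^2)$ if $\mathcal H=\mathcal D$. Then $t^THt=\mathrm{tr}\{HX(t)\}$ for $H\in\mathcal H$. Define
$$\nu_H(dt)=\frac{\rho(t^THt)\,\Pi(dt)}{b(H)},\qquad Y_H(t)=\frac{X(t)}{\min(1,t^THt)}.$$
Start from a large multiple $H_0=\bar hI$ of the identity. For $0\le j<j_0=\lceil\log_3n\rceil$, draw $T_1,\dots,T_{128d}$ independently from $\nu_{H_j}$ and set
$$H_{j+1}^{-1}=\tfrac12H_j^{-1}+32\sum_{i=1}^{128d}Y_{H_j}(T_i).\tag{3.1}$$
For large $g$, part (c) uses only this stage.

### 3.2. The Refinement Stage

Suppose that $1/\varepsilon$ is an integer, at least 10, and let
$$\mathcal G=\{0\}\cup\{\varepsilon^{-1}(1+\varepsilon)^{-i}:i=0,1,\dots,\varepsilon^{-2}-1\}.$$
For each $H$ among $H_0,\dots,H_{j_0}$, draw $T_1,\dots,T_m$ from $\nu_H$ and $\lambda_1,\dots,\lambda_m$ uniformly from $\mathcal G$, all independently. Form
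$$A=H^{-1}+\sum_{i=1}^m\lambda_iY_H(T_i).\tag{3.2}$$
For part (a), take $m=d/\varepsilon$ and propose $(1+1/\varepsilon)A^{-1}$. For part (b), take $m=2d$ and minimize a piecewise polynomial approximation to $J$ over the matrices that lie within a factor $C_d$ of $A^{-1}$.

## 4. LOWER BOUNDS

The exponential time hypothesis (ETH) says that, for some $c>0$, no algorithm decides satisfiability of 3-CNF formulae with $N$ clauses in time $O(2^{cN})$ (Impagliazzo, Paturi & Zane, 2001). Its gap version, Gap-ETH, says the same of distinguishing satisfiable formulae from those in which every assignment violates some fixed positive fraction of the clauses (Dinur, 2016; Manurangsi & Raghavendra, 2017). We take both hypotheses to cover randomized algorithms. The second implies the first.

THEOREM 2. There are absolute constants $\varepsilon_0,c>0$ such that the following hold for the MISE of normal mixtures.

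(a) Over either $\mathcal F$ or $\mathcal D$, finding a $(1+\varepsilon_0)$-minimizer is NP-hard. Under Gap-ETH it cannot be done in time $2^{cd}L^{O(1)}$.

(b) Under ETH, for each sufficiently large fixed $d$, no algorithm finds $(1+\varepsilon)$-minimizers over $\mathcal F$ in time $O\{(L/\varepsilon)^{cd}\}$.

(c) For every constant $g$, finding a $g$-minimizer over $\mathcal F$ is NP-hard under randomized reductions.

Under Gap-ETH, therefore, the linear growth in $d$ of the exponents in Theorem 1(a) and (b) cannot be improved.

The mixtures in the proof have flat, widely separated components. For (a), each coordinate offers a choice between resolving a thin component and smoothing it away, and these choices are coupled along the edges of a graph. For (b) and (c), the kernel must be very long in some direction, and this direction should be parallel to as many components as possible.

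## 5. SMOOTHED CROSS-VALIDATION

The examples behind Theorem 2 have very large $n$, which occupies only $\log_2n$ bits of the input. When time is compared with $n$ itself, the exponential factor in Theorem 1(a) becomes negligible. The reason is that if $d$ is large relative to $\log n/\log\log n$, no window width matrix does much better than a very large one.

THEOREM 3. Fix $0<\varepsilon\le1$. For all $d$ and all $n\ge16$, a $(1+\varepsilon)$-minimizer of either criterion in Theorem 1, over either class, can be found with probability at least 0.99 in time $n^{C_\varepsilon/\log\log n}L^C$.

With normal kernels and a given pilot matrix $G$, the smoothed cross-validation criterion is
$$\mathrm{SCV}(H)=V(H)+n^{-2}\sum_{i=1}^n\sum_{j=1}^n(\phi_{2H+2G}-2\phi_{H+2G}+\phi_{2G})(X_i-X_j).$$
This is $\mathrm{MISE}_0$ for the mixture $n^{-1}\sum_i\phi_G(x-X_i)$, for which $L\ge n$. Hence, for all rational data and every rational $G$, a $(1+\varepsilon)$-minimizer of SCV over full matrices can be found in randomized time $C_\varepsilon L^C$. The degree $C$ depends on neither $d$ nor $\varepsilon$. This statement concerns the value of the criterion, not the statistical quality of the pilot.

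## APPENDIX

### Proof of Theorem 1

We take $1/\varepsilon$ to be an integer, at least 10, and divide $\varepsilon$ by an absolute constant at the end. We first assume exact sampling from $\nu_H$. To allow for rounding, each new matrix $H'$ may be replaced by any member of $\mathcal H$ between $H'$ and $(1+\varepsilon)H'$.

*Preliminaries.* Put $p=|\tilde f(t)|^2$ and $y=\exp(-t^THt/2)$. Then
$$\mathrm{MISE}(H)=(2\pi)^{-d}\int\{p(1-y)^2+n^{-1}(1-p)y^2\}\,dt\ge n^{-1}(2\pi)^{-d}\int p(1-p)\,dt.$$
The sharp Hausdorff–Young inequality (Beckner, 1975), followed by Hölder's inequality, gives
$$(2\pi)^{-d}\int p^2\le(4/\sqrt{27})^d\|f\|_{4/3}^4\le0.77R.$$
This proves (2.2).

Write $\bar u=\min(1,u)$. The function $\rho$ is increasing, and each of its two summands satisfies the following inequalities, so $\rho$ does too:
$$\rho(\lambda u)\le\lambda^2\rho(u)\ \ (\lambda\ge1),\qquad\rho(\lambda\bar u)\le2\lambda\rho(u)\ \ (0\le\lambda\le1),\tag{A.1}$$
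$$\rho(u)\le7\rho(\bar u),\qquad\rho(u)\ge(1-2e^{-u/2})\rho(\infty).\tag{A.2}$$
In particular, rounding multiplies $b$ by at most $(1+\varepsilon)^2$. It does not increase $V$ or the trace in (2.3).

Let $P$ denote quantities bounded by a polynomial in $L$ and $\log(1/\varepsilon)$. Choose $\sigma\ge2^{-P}$ with $\Sigma_l\ge\sigma^2I$ for all $l$. Then $|\tilde f(t)|^2\le\exp(-\sigma^2|t|^2)$, so $\Pi\{|e^Tt|\le z\}\le z\sigma^{1-d}$ for every unit vector $e$. If $H$ has an eigenvalue at least $\bar h\ge1$, take $e$ to be its eigenvector and $z=\bar h^{-1/4}$. This gives
$$b(H)\ge(1-2e^{-\sqrt{\bar h}/2})(R-\bar h^{-1/4}\sigma^{1-d})\rho(\infty).$$
On the other hand, $J(\bar hI)\le R\rho(\infty)+\bar h^{-1/2}$. Since $R\ge2^{-P}$, we can choose $\bar h=2^P$ so that $b(\bar hI)\ge R/2$ and $J(\bar hI)\le(1+\varepsilon)J(H)$ for all such $H$.

Let $H_*$ minimize $J$ over $\{H\in\mathcal H:H\le\bar hI\}$. It exists because $V(H)\to\infty$ as $|H|\to0$. Write $J_*=J(H_*)$. Then
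$$J_*\le(1+\varepsilon)\inf_{\mathcal H}J,\qquad\mathrm{tr}(H_*H_0^{-1})\le d.$$
Below, $u$, $u'$ and $u_*$ denote $t^THt$, $t^TH't$ and $t^TH_*t$.

LEMMA 1. Let $g\ge g_0=2^{34}$. With probability at least $\frac12\exp(-256g_0d/g)$, some $H$ among $H_0,\dots,H_{j_0}$ satisfies
$$\mathrm{tr}(H_*H^{-1})\le d,\qquad b(H)\le gJ_*.\tag{A.3}$$

*Proof.* Call $t$ *good* for $H$ if $\mathrm{tr}\{H_*Y_H(t)\}=u_*/\bar u\le2^{-13}$. A step (3.1) in which all draws are good preserves the first inequality in (A.3). If $t$ is not good, then $\rho(u)\le7\rho(\bar u)\le2^{29}\rho(u_*)$. The probability $p(H)$ that a draw is not good therefore satisfies
$$p(H)\le2^{29}J_*/b(H).\tag{A.4}$$

Suppose that $b(H)>gJ_*$, so that $p(H)\le1/32$. Let $T_0,T_1,\dots,T_{128d}$ be independent draws from $\nu_H$ conditioned to be good. Put $Z_i=64Y_H(T_i)$ and $S=H^{-1}+\sum_{i\ge1}Z_i$, so that the next iterate is $H'=2S^{-1}$.

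The numbers $\mathrm{tr}\{(S+Z_0)^{-1}Z_i\}$, $i\ge0$, are exchangeable and have sum at most $d$. Hence the one with $i=0$ exceeds $\frac12$ with probability at most $1/64$. Suppose that it does not. Each eigenvalue $x$ of $(S+Z_0)^{-1}Z_0$ corresponds to an eigenvalue $x/(1-x)\le2x$ of $S^{-1}Z_0$, so $\mathrm{tr}(S^{-1}Z_0)\le1$. At $t=T_0$ this means $u'\le\bar u/32$, and therefore $\rho(u')\le\rho(u)/16$.

At every $t$ we have $u'\le2u$, and so $\rho(u')\le4\rho(u)$. Since $b(H')/b(H)=\int\{\rho(u')/\rho(u)\}\,d\nu_H$, it follows that
$$E\,b(H')\le\left(\tfrac1{16}+\tfrac4{64}+\tfrac4{32}\right)b(H)=\tfrac14b(H).$$
After rounding, the factor is at most $\frac13$.

Let $\tau$ be the first $j$ with $b(H_j)\le gJ_*$. Let $Q$ be the law of the iteration, continued until $\tau$, with all draws conditioned to be good. From a state with $b\le2^{i+1}gJ_*$, the $Q$-probability of not having stopped after $s$ more steps is at most $2^{i+1}3^{-s}$. Summing $\min(1,2^{i+1}3^{-s})$ over $s\ge0$ shows that the expected number of $j<\tau$ with $2^i<b(H_j)/(gJ_*)\le2^{i+1}$ is at most $i+2$. By (A.4),
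$$E_Q\sum_{j<\tau}p(H_j)\le\frac{2^{29}}g\sum_{i\ge0}(i+2)2^{-i}\le\frac{g_0}{4g}.$$
Also $b(H_0)\le2R\le10nJ_*$, so $Q(\tau>j_0)\le10/g\le\frac14$.

With $Q$-probability at least $\frac12$, then, both $\tau\le j_0$ and $\sum_{j<\tau}p(H_j)\le g_0/g$. On such paths the likelihood ratio of the actual law to $Q$ is
$$\prod_{j<\tau}\{1-p(H_j)\}^{128d}\ge\exp(-256g_0d/g).\qquad\square$$

LEMMA 2. Let $S$ be positive definite, let $m>d$, and let $Z,Z_1,\dots,Z_m$ be independent, identically distributed, positive semidefinite random matrices. Put $A=S+\sum_{i=1}^mZ_i$ and
$$q=\Pr\{\mathrm{tr}(A^{-1}Z)>d/(m-d)\mid Z_1,\dots,Z_m\}.$$
Then $\Pr(q\le\varepsilon^3)\ge\frac12\varepsilon^{6m}$.

*Proof.* Take $N=m\varepsilon^{-5}$ independent copies of $Z$. Choose $m$ of them to maximize the determinant of $A_1$, the sum of $S$ and the chosen copies. Let $Z'$ be any other copy and put $A_2=A_1+Z'$.

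One of the $m+1$ copies in $A_2$, say $Z''$, has $\mathrm{tr}(A_2^{-1}Z'')\le d/m$. By maximality,
$$|A_1|\ge|A_2-Z''|\ge(1-d/m)|A_2|\ge(1-d/m)|A_1|\{1+\mathrm{tr}(A_1^{-1}Z')\}.$$
Thus $\mathrm{tr}(A_1^{-1}Z')\le d/(m-d)$ for all $N-m$ remaining copies. A union bound over the possible choices gives
$$1\le\binom NmE(1-q)^{N-m}\le\varepsilon^{-6m}\left\{\Pr(q\le\varepsilon^3)+e^{-m/(2\varepsilon^2)}\right\}.$$
The last exponential is at most $\frac12\varepsilon^{6m}$. $\square$

*The refinement stage.* Let $H$ satisfy (A.3) with $g=g_0$. Let $\lambda(t)$ be the largest $\lambda\in\mathcal G$ with $\lambda u_*\le\bar u$, and put $Z(t)=\lambda(t)Y_H(t)$. Then $\mathrm{tr}\{H_*Z(t)\}\le1$. With $A$ as in (3.2), call $t$ *covered* if $\mathrm{tr}\{A^{-1}Z(t)\}\le d/(m-d)$.

The event that $\lambda_i=\lambda(T_i)$ for all $i$ is independent of the $T_i$ and has probability at least $\varepsilon^{3m}$. By Lemma 2, with probability at least $\varepsilon^{10m}$,
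$$\mathrm{tr}(H_*A)\le d+m,\qquad\nu_H\{t\text{ is not covered}\}\le\varepsilon^3.\tag{A.5}$$

LEMMA 3. Assume (A.5). Suppose that $H'\in\mathcal H$ satisfies $V(H')\le V(H_*)$, $H'\le2H/\varepsilon$, and $\mathrm{tr}\{H'Z(t)\}\le1+3\varepsilon$ for all covered $t$. Then $J(H')\le(1+10g_0\varepsilon)J_*$.

*Proof.* There are three cases.

Suppose first that $\lambda(t)=0$. The least positive member of $\mathcal G$ is below $\varepsilon/2$, so $u_*>2\bar u/\varepsilon$. If $u\le1$, then $u'\le2u/\varepsilon<u_*$. If $u>1$, then $u_*>2/\varepsilon$, and (A.2) gives $\rho(\infty)\le(1+\varepsilon)\rho(u_*)$. Either way, $\rho(u')\le(1+\varepsilon)\rho(u_*)$.

Suppose next that $\lambda(t)>0$ and $t$ is covered. Maximality of $\lambda(t)$ gives $\bar u/\lambda(t)\le\max\{\varepsilon\bar u,(1+\varepsilon)u_*\}$. Hence
$$u'=\frac{\bar u}{\lambda(t)}\mathrm{tr}\{H'Z(t)\}\le(1+5\varepsilon)\max(\varepsilon\bar u,u_*).$$
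By (A.1), $\rho(u')\le(1+5\varepsilon)^2\{\rho(u_*)+2\varepsilon\rho(u)\}$.

Finally, on the uncovered set $\rho(u')\le4\varepsilon^{-2}\rho(u)$. By (A.5), this set contributes at most $4\varepsilon b(H)$ to $b(H')$.

Altogether $b(H')\le(1+5\varepsilon)^2b(H_*)+9\varepsilon b(H)$, and $b(H)\le g_0J_*$. $\square$

*Part (a).* Here $m=d/\varepsilon$ and $H'=(m+d)A^{-1}/d$. By (A.5) and (2.3), $V(H')\le V(H_*)$. Since $A\ge H^{-1}$, we have $H'\le2H/\varepsilon$. For covered $t$,
$$\mathrm{tr}\{H'Z(t)\}\le(m+d)/(m-d)\le1+3\varepsilon.$$
So Lemma 3 applies, and a trial succeeds with probability at least $\frac12e^{-256d}\varepsilon^{10m}$. We run a constant multiple of the reciprocal of this number of trials. Candidates are compared using (2.1), which by (2.2) can be evaluated to relative accuracy $\varepsilon$ in time $P$.

*Part (b).* Here $m=2d$. At the cost of a factor $C_d$ we may assume $3d\le2/\varepsilon$. If $|H_*A|\ge1$, take $H'=H_*$. Otherwise take $H'=A^{-1}$, to which Lemma 3 applies. In both cases, on the event (A.5),
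$$J(H')\le(1+10g_0\varepsilon)J_*,\qquad\mathrm{tr}(H'A)\le3d,\qquad|H'A|\ge1.$$
The eigenvalues of $H'A$ therefore lie in $[(3d)^{1-d},3d]$.

Choose a rational matrix $W$, diagonal if $\mathcal H=\mathcal D$, with $A\le WW^T\le1.1A$. It suffices to minimize $J_1(M)=J(W^{-T}MW^{-1})$ approximately over
$$\mathcal K=\{M\in\mathcal H:(3d)^{-d}I\le M\le4dI\}.$$
By (A.1), $J_1(M)$ is within a factor $C_d$ of $J_1(I)$ on a fixed neighbourhood of $\mathcal K$. Since $u^j|\rho^{(j)}(u)|\le C_j\rho(u)$, all derivatives of $J_1$ of order at most $d+1$ are bounded there by $C_dJ_1(I)$.

Cover $\mathcal K$ by cubes of side $c_d\varepsilon^{1/(d+1)}$. As $\mathcal K$ has dimension at most $\frac12d(d+1)$, at most $C_d\varepsilon^{-d/2}$ cubes are needed. On each cube, the Taylor polynomial of degree $d$, obtained from (2.1), has relative error at most $\varepsilon$.

Feasibility of a system of polynomial inequalities whose number, degrees and number of variables are bounded in terms of $d$ can be decided in time $C_d$ times a fixed polynomial in the bit length (Renegar, 1992). Bisection on the value, and then on the coordinates, therefore finds an approximate minimizer on each cube in time $C_dP$. With $C_d\varepsilon^{-20d}$ trials, (b) follows.

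*Part (c).* By (2.3), a matrix satisfying (A.3) has $J(H)\le(g+1)J_*$. With $\varepsilon=1/10$, Lemma 1 and (2.2) show that $O\{\exp(256g_0d/g)\}$ trials yield a $10g$-minimizer. Factors between 2 and $10g_0$ are covered by (a).

*Sampling and precision.* The density of $\nu_H$ is a linear combination of the $3k^2$ functions
$$\exp\{-\tfrac12t^T(aH+\Sigma_l+\Sigma_{l'})t+\mathrm i\,t^T(\mu_l-\mu_{l'})\},\qquad a=0,1,2.$$
Let $p_j$ be its marginal density in the first $j$ coordinates. Both $p_j$ and its integral over an interval in $t_j$ are given by exponentials and complex error functions.

Suppose that the eigenvalues of $H$ lie in $[2^{-P},2^P]$. Then $b(H)\ge2^{-P}$, by (A.1) and $b(\bar hI)\ge R/2$. The integrals can thus be computed with absolute error $2^{-3B}$ in time polynomial in $P$ and $B$. One uses the power series of the error function for moderate arguments and its asymptotic series for large ones.

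Generate the coordinates in turn within $[-B/\sigma,B/\sigma]$. Locate each in a cell of width at most $2^{-B}$ by bisection of its conditional distribution, and take it uniform within that cell. Once $B$ exceeds a suitable $P$, each of the three resulting errors is at most $2^{P-B}$ in total variation:

- Truncation is controlled by $|\tilde f(t)|^2\le\exp(-\sigma^2|t|^2)$.
- Averaging over cells is controlled by $\int|\partial p_j/\partial t_j|\le2^P$.
- The numerical error in each coordinate is of order at most $2^{-3B}$ times the number of cells times the volume of the box of earlier coordinates.

We have $H_{j+1}\le3H_j$ and $\|Y_H(t)\|\le\max(|t|^2,\|H^{-1}\|)$, and there are at most $L$ steps. All matrices encountered therefore have eigenvalues in $[2^{-P},2^P]$. A draw has norm below $2^{-B}$ with probability at most $2^{P-B}$. Outside that event, polynomially many bits of the draws determine the next matrix to the required accuracy.

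Finally, take $B$ polynomial in $L$, $m$ and $\log(1/\varepsilon)$, and so large that the total error probability in a trial is less than half the bound on its success probability. This gives the stated running times.

### Proof of Theorem 2

For a standard normal variable $Z$ and $y\ge0$, let
$$\chi(y)=E(1-e^{-yZ^2/4})^2=1-2(1+y/2)^{-1/2}+(1+y)^{-1/2}.$$
This function increases from 0 to 1, and $\chi(1)<0.08$. Also
$$\chi(y)\ge1-3y^{-1/2},\qquad1-2y\le\frac{16\chi(y)}{3y^2}\le1,\tag{A.6}$$
where the second pair follows from $x^2-x^3\le(1-e^{-x})^2\le x^2$.

LEMMA 4. Let $a_1,\dots,a_k$ be nonzero rational vectors. Let $\omega_1,\dots,\omega_k$, $\gamma$ and $\eta<\frac12$ be positive rationals, and put
$$F(H)=\sum_l\omega_l\chi(a_l^THa_l)+\gamma|H|^{-1/2}.$$
In polynomial time one can construct a normal mixture and a sample size such that, for an explicit $v>0$,
$$\mathrm{MISE}(H)/v\ge(1-\eta)F(H)-\eta\quad\text{for all }H,$$
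$$\mathrm{MISE}(H)/v\le(1+\eta)F(H)+\eta\quad\text{for }H\le I/\eta.$$

*Proof.* For small $\zeta$ and large $D$, put $\Sigma_l=(a_la_l^T+\zeta I)^{-1}$ and $\mu_l=lDe_1$, where $e_i$ is the $i$th coordinate vector. Let $R_l=(4\pi)^{-d/2}|\Sigma_l|^{-1/2}$ and
$$v^{-1/2}=\sum_l(\omega_l/R_l)^{1/2},\qquad w_l=(v\omega_l/R_l)^{1/2},\qquad n=(4\pi)^{-d/2}/(v\gamma).$$
Each $R_l$ has order $\zeta^{(d-1)/2}$, so $n\to\infty$ as $\zeta\to0$. Round $n$ to an integer, and the $w_l$ to rationals with sum one, with relative errors at most $\eta/4$. Then $V(H)$ and $w_l^2R_l$ equal $v\gamma|H|^{-1/2}$ and $v\omega_l$ up to factors $1\pm\eta$.

In (2.1), we have $n^{-1}w^T\Omega_2w\le R/n\le2v(\sum_l\omega_l^{1/2})^2/n$. This is at most $v\eta/3$ for small $\zeta$.

The $l$th diagonal term of $w^T(\Omega_2-2\Omega_1+\Omega_0)w$ is
$$w_l^2R_l\,E(1-e^{-T^THT/2})^2,\qquad T=(Za_l+\zeta^{1/2}Z')/\sqrt2,$$
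where $Z'$ is an independent standard normal vector. Given $Z'$, completing the square shows that $T^THT\ge\frac12a_l^THa_l(Z+z)^2$ for some constant $z$. Since $|Z+z|$ is stochastically at least $|Z|$, the expectation is at least $\chi(a_l^THa_l)$. If $H\le I/\eta$, it exceeds this value by at most $\{|a_l|(d\zeta)^{1/2}+d\zeta\}/\eta$. For small $\zeta$, these excesses contribute at most $v\eta/3$ in total.

For the off-diagonal terms, suppose that $M\ge\sigma^2I$ has largest eigenvalue $\lambda$. Then
$$\phi_M(x)\le\sigma^{1-d}\lambda^{-1/2}e^{-|x|^2/(2\lambda)}\le\sigma^{1-d}/|x|.$$
So, uniformly in $H$, these terms have total size at most $4\sigma^{1-d}/D$, which is at most $v\eta/3$ for large $D$. All requirements are met with $\log(1/\zeta)$ and $\log D$ polynomial in the input length. $\square$

*Part (a).* We use the following consequence of the PCP theorem (Arora *et al.*, 1998) and the linear size reductions of Papadimitriou & Yannakakis (1991). There are constants $\Delta$ and $\beta>0$ with this property. Given an integer $\alpha_0\le d$ and a graph on $d$ vertices with degrees at most $\Delta$, it is NP-hard to distinguish independence number $\alpha\ge\alpha_0$ from $\alpha\le\alpha_0-\beta d$. Under Gap-ETH this takes time $2^{\Omega(d)}$.

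Put $\kappa_0=\log(1+1/\Delta)$. Fix $\delta$, the square of a rational, so small that
$$\log(1/\delta)>1+\kappa_0,\qquad2\delta^{1/2}+9\delta^{1/4}\log(1/\delta)\le\kappa_0\beta/4.$$
For $\omega\ge0$ define
$$U(h)=\omega\chi(h/\delta)+h^2-2\log h,\qquad U_0=\min_{0<h\le\sqrt\delta}U(h),\qquad\kappa=U_0-\omega-1.$$
The quantity $\kappa$ is continuous in $\omega$ and exceeds $\kappa_0$ at $\omega=0$. It is negative at $\omega=3\log(1/\delta)$, as is seen by taking $h=\delta$. Fix a rational $\omega$ between these values with $\kappa_0/2\le\kappa\le\kappa_0$. Fix also $h_0\le\sqrt\delta$, the square of a rational, with $U(h_0)\le U_0+\delta$. None of these constants depends on the graph.

Write $h_i=H_{ii}$ and $\gamma=4h_0^{(d-\alpha_0)/2}$. With $ij$ ranging over the edges, put
$$F_0(H)=\omega\sum_i\chi(h_i/\delta)+\frac1{2\Delta}\sum_{ij}\sum_\pm\{(e_i\pm e_j)^TH(e_i\pm e_j)\}^2+\sum_i\Big(1-\frac{\deg i}\Delta\Big)h_i^2+\gamma|H|^{-1/2}.$$
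The two squares belonging to an edge have average $(h_i+h_j)^2+4H_{ij}^2$. To the last term apply Hadamard's inequality $|H|\le\prod h_i$ and the bound $x\ge4+4\log(x/4)$. This gives
$$F_0(H)\ge c_0+\sum_iU(h_i)+\frac2\Delta\sum_{ij}h_ih_j,\qquad c_0=4+2(d-\alpha_0)\log h_0.\tag{A.7}$$

Suppose that $\alpha\ge\alpha_0$. Take $H$ diagonal, with entries 1 on an independent set of size $\alpha_0$ and $h_0$ elsewhere. Equality then holds in (A.7), and each edge has $h_ih_j\le\sqrt\delta$. Since $U(1)\le\omega+1=U_0-\kappa$,
$$F_0(H)\le F_1:=c_0+dU_0-\kappa\alpha_0+2d\sqrt\delta\le Cd.$$

Now let $H$ be any member of $\mathcal F$. Call vertex $i$ *high* if $h_i>\sqrt\delta$. Other vertices have $U(h_i)\ge U_0$. By (A.6), a high vertex has
$$U(h_i)\ge U_0-\kappa-3\omega\delta^{1/4}+\psi(h_i),\qquad\psi(h)=h^2-1-2\log h\ge0.$$
For any edge, with $x=h_ih_j$,
$$\psi(h_i)+\psi(h_j)+2x/\Delta\ge2\{(1+1/\Delta)x-1-\log x\}\ge2\kappa_0\ge2\kappa.$$
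Take a maximal matching among the high vertices. Each matched pair cancels its two terms $-\kappa$, and the unmatched high vertices form an independent set. Therefore
$$F_0(H)\ge c_0+dU_0-\kappa\alpha-3\omega\delta^{1/4}d.$$
If $\alpha\le\alpha_0-\beta d$, this is at least $F_1+\kappa_0\beta d/4$.

To apply Lemma 4, replace each square $y^2$ in $F_0$ by $\frac{16}3d^4\chi(y/d^2)$, and omit terms with coefficient zero. By (A.6) and monotonicity, the replacement lies between $(1-2/d)\min(y^2,d^2)$ and $y^2$. The resulting $F$ has the form required by the lemma, and
$$(1-2/d)\min\{F_0,d^2/(2\Delta)\}\le F\le F_0.$$
Take $\eta=1/d$ and $d$ large. In the first case, some diagonal matrix has $\mathrm{MISE}/v\le F_1+O(1)$. In the second, every matrix has $\mathrm{MISE}/v\ge F_1+\kappa_0\beta d/4-O(1)$. Since $F_1\le Cd$, evaluating (2.1) at a $(1+\varepsilon_0)$-minimizer over either class distinguishes the two cases. As $L$ is polynomial in $d$, both assertions follow.

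*Parts (b) and (c).* Let $a_1,\dots,a_k$ be nonzero integer vectors spanning $\mathbb R^d$, and let
$$s=\min_{x\ne0}\#\{l:a_l^Tx\ne0\}.$$
In Lemma 4 take $\omega_l=1$ and $\gamma=k(12k)^d$.

Consider the vectors with $a_l^THa_l\le(12k)^2$. If they span $\mathbb R^d$, then $d$ of them form a nonsingular integer matrix $W$. Hadamard's inequality gives $|H|\le|W^THW|\le(12k)^{2d}$, so $F(H)\ge k\ge s$. If they do not span, at least $s$ vectors lie outside this set, and each contributes at least $1-1/(4k)$ by (A.6). Thus $F(H)\ge s-\frac14$ for all $H$.

Conversely, $s$ is attained at an integer vector $x$ of polynomial bit length. For $H=\xi I+\xi^{-d-1}xx^T$ we have $|H|\ge\xi^{-2}$, and
$$F(H)\le s+\xi^2\sum_l|a_l|^4+\gamma\xi\le s+\tfrac14$$
for a suitable $\xi$ of polynomial bit length. With a sufficiently small $\eta$, again of polynomial bit length, Lemma 4 gives
$$\Big|\inf_{\mathcal F}\mathrm{MISE}/v-s\Big|\le\tfrac13.\tag{A.8}$$

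Now $s$ is the least number of nonzero coordinates of a nonzero vector in the subspace $\{(a_l^Tx)_{l\le k}:x\in\mathbb R^d\}$. Approximating this quantity within any constant factor is NP-hard under randomized reductions (Bhattiprolu & Lee, 2024). So (A.8) proves (c).

For (b), consider the problem of deciding whether some $d$ of $k>d$ distinct integers $z_l$ have sum zero. For each fixed $d$, satisfiability with $N$ clauses reduces to this problem with $k=2^{O(N/d)}$ integers of $O(N)$ bits (Pătraşcu & Williams, 2010). Following Erickson (1999), put
$$a_l=(1,z_l,\dots,z_l^{d-2},z_l^d)^T.$$
A set of $d$ distinct numbers consists of roots of some nonzero polynomial of degree at most $d$ with no term in $z^{d-1}$ exactly when its sum is zero. So the answer is yes exactly when $s\le k-d$.

By (A.8), a $(1+\varepsilon)$-minimizer with $\varepsilon=1/(10k)$ determines $s$. Here $L/\varepsilon=2^{O(N/d)}$, with an absolute constant in the exponent. Time $O\{(L/\varepsilon)^{cd}\}$ would therefore contradict ETH for small $c$.

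### Proof of Theorem 3

We may assume $\varepsilon\le1/10$. Put $y=2\log(1/\varepsilon)$. Splitting the integral at $t^THt=y$, and using $|\tilde f|\le1$ on the inner ellipsoid, gives
$$\int e^{-t^THt/2}\,\Pi(dt)\le\varepsilon R+\frac{ny^{d/2}}{\Gamma(d/2+1)}V(H).$$
Suppose that $2ny^{d/2}\le\Gamma(d/2+1)$. Then, for every $H$,
$$\mathrm{MISE}_0(H)\ge\mathrm{MISE}(H)\ge R+V(H)-2\int e^{-t^THt/2}\,\Pi(dt)\ge(1-2\varepsilon)R.$$
At $\bar hI$, with $\bar h=2^P$ large enough, both criteria are at most $R+\bar h^{-1/2}\le(1+\varepsilon)R$. This matrix is therefore a $(1+4\varepsilon)$-minimizer.

Otherwise Stirling's formula gives $d\le C_\varepsilon\log n/\log\log n$, and Theorem 1(a) has the stated running time. Dividing $\varepsilon$ by 4 completes the proof.
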